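# Federated Parameter Propagation in Reverse: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FEDORA, due to Wu, Bao, Ainsworth and He (KDD 2023), trains personalized models by alternating inexact client updates with smoothing on a similarity graph. Its convergence theorem gives a linear rate up to an explicit error floor. The published proof passes through four auxiliary results, and the classical alternative needs contraction estimates for two proximal maps.

We prove the theorem at full strength with one identity and one chain of inequalities. The idea is to read a training round backwards: the previous iterate is an explicit function of the next exact client solution, and this function stretches distances. The same chain gives a client-wise guarantee for FEDORA's closed-form server update, which the published proof does not cover in general. We also show that the other theorem of the FEDORA paper, a client-wise generalization bound, is false as stated, and we prove an averaged replacement.

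**CCS CONCEPTS:** Theory of computation → Convex optimization; Machine learning theory.

**KEYWORDS:** personalized federated learning, alternating minimization, linear convergence

## 1 INTRODUCTION

In personalized federated learning, clients with different data distributions cooperate while keeping separate models. FEDORA [12] gives each client an auxiliary parameter. The server smooths these parameters over a graph, and each client trains its model with a penalty for leaving its auxiliary parameter. Two theorems accompany the method, one on convergence [12, Theorem 4.3] and one on generalization [12, Theorem 4.4].

The known convergence proofs follow a round forwards. In that direction both updates are implicit, since each solves an optimization problem, so one first studies how minimizers depend on their inputs. This suggests two questions. *Q1: Can convergence be proved without this preparation? Q2: Can the generalization bound be proved as directly?*

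We answer Q1 by reversing the round. If $X(r)$ is the exact client solution in round $r$, then the previous iterate is

$$\Theta(r-1)=B\,\nabla\Phi(X(r)),$$

where $\Phi$ is strongly convex and $B\succeq I$ is a matrix. The right side stretches distances, so the round shrinks them. The answer to Q2 is negative, because the bound is false.

We make three contributions.

- We prove the convergence theorem of [12], which we treat as its main theorem, with no auxiliary lemma or cited result. The hypotheses are unchanged, and our slightly smaller bound is attained.
- We identify the limit of the closed-form server update and prove the same rate for every client.
- We refute the generalization theorem with two examples and prove a weaker, averaged bound.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 address Q1 and Q2, and Section 6 concludes. Proofs are in the appendix. The main one, Appendix A.1, needs only Section 3.

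## 2 RELATED WORK

### 2.1 Alternating Minimization

Alternating minimization with a quadratic coupling is known as backward-backward splitting [1, 3], and Banert [2] treats it with errors. The simplest earlier route to the convergence theorem that we know composes two proximal maps. One is nonexpansive, and the other contracts by strong monotonicity [7]. The proof in [12] is an instance of this route.

Related linear rates for inexact methods appear in [8, Proposition 3] and [6]. There the errors are measured in objective value rather than distance.

Our ingredients are classical. In particular, a proximal map is the inverse of the gradient of a strongly convex function, a fact used for linear rates in [5]. We claim the shortened argument, not a new contraction principle.

### 2.2 Personalized Federated Learning

Vanhaesebrouck, Bellet and Tommasi [10] propagate models over a graph and derive a closed form from a degree-weighted objective. Theorem 4.2 uses their weighting. Wang et al. [11] write a proximal client update as a gradient step evaluated at the new iterate. They also bound the average risk of graph-regularized learning with convex losses. The pooled complexity term in Section 5 goes back to Ben-David et al. [4].

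## 3 PRELIMINARIES

### 3.1 Notation

There are $K$ clients. Client $k$ has distribution $\mathbb P_k$ and risk $F_k(\theta)=\mathbb E_{\mathbb P_k}L(x,y;\theta)$, where $\theta\in\mathbb R^{d_\theta}$. Personalized and auxiliary parameters form the rows of $\Theta,\hat\Theta\in\mathbb R^{K\times d_\theta}$. Matrices carry the Frobenius inner product and norm.

The similarity matrix $W=(w_{kj})$ is nonnegative, with row sums $D_{kk}>0$. Put $a_{kj}=w_{kj}/D_{kk}$ and $A=(a_{kj})$. As in the analysis of [12], the weights $\alpha>0$ and $\lambda_k>0$ do not change between rounds, and $\lambda=\max_k\lambda_k$.

### 3.2 Problem Definition

The objective is

$$\mathcal J(\Theta,\hat\Theta)=\sum_k\frac{F_k(\theta_k)}{\lambda_k}+\|\Theta-\hat\Theta\|_F^2+\frac\alpha2\sum_{k,j}a_{kj}\|\hat\theta_k-\hat\theta_j\|_2^2. \tag{1}$$

**Definition 3.1 (Training Round).** In round $r\ge1$, let

$$\hat\Theta(r)=\arg\min\mathcal J(\Theta(r-1),\cdot),\qquad X(r)=\arg\min\mathcal J(\cdot,\hat\Theta(r)).$$

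The server computes $\hat\Theta(r)$. Client $k$ then returns an approximation $\theta_k(r)$ of the row $x_k(r)$ of $X(r)$.

This is the iteration analyzed in [12, Appendix A.3], under the following assumptions.

**Assumption 1 (Strong convexity).** Each $F_k$ is differentiable, and there is $\mu>0$ such that, for all $k,\theta,\theta'$,

$$F_k(\theta')\ge F_k(\theta)+\nabla F_k(\theta)^\top(\theta'-\theta)+\tfrac\mu2\|\theta'-\theta\|_2^2.$$

**Assumption 2 (Inexact clients).** For all $k$ and $r\ge1$, $\|\theta_k(r)-x_k(r)\|_2\le\delta$.

We write $(\Theta^*,\hat\Theta^*)$ for the minimizer of (1), and set $q=2\lambda/(\mu+2\lambda)$.

### 3.3 Challenges

A proof at full strength must allow unequal $\lambda_k$, a nonsymmetric $A$, and arbitrary errors of size $\delta$. It cannot assume that $\nabla F_k$ is Lipschitz, so it cannot bound objective errors in terms of $\delta$. It must also produce the exact factor $q$.

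## 4 PARAMETER PROPAGATION IN REVERSE

### 4.1 Convergence

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $R\ge0$,*

$$\|\Theta(R)-\Theta^*\|_F\le q^R\|\Theta(0)-\Theta^*\|_F+(1-q^R)\,\frac{\mu+2\lambda}{\mu}\sqrt K\,\delta.$$

Replacing $1-q^R$ by $1$ gives exactly [12, Theorem 4.3].

**Remark.** Equality can hold for every graph and every $R$. Take $d_\theta=1$, $F_k(\theta)=\mu\theta^2/2$ and $\lambda_k=\lambda$, so that $\Theta^*=0$. Start all clients at the same nonnegative value, and let every error be $+\delta$. The server leaves constant vectors unchanged, so $\theta_k(r)=q\,\theta_k(r-1)+\delta$.

### 4.2 Closed-Form Server Update

Algorithm 1 of [12] implements the server step as

$$\hat\Theta(r)=(1-\kappa)(I-\kappa A)^{-1}\Theta(r-1),\qquad \kappa=\frac{\alpha}{1+\alpha}. \tag{2}$$

This is the update of Definition 3.1 only when $A$ is symmetric, which symmetry of $W$ does not ensure. The reversed argument handles (2) as well. Let $(\Theta^\circ,\hat\Theta^\circ)$ minimize the degree-weighted objective

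$$\sum_kD_{kk}\left(\frac{F_k(\theta_k)}{\lambda_k}+\|\theta_k-\hat\theta_k\|_2^2\right)+\frac\alpha2\sum_{k,j}w_{kj}\|\hat\theta_k-\hat\theta_j\|_2^2. \tag{3}$$

Like (1), it is strongly convex under Assumption 1, so its minimizer exists and is unique.

**Theorem 4.2.** *Let $W$ be symmetric and let the server use (2). Under Assumptions 1 and 2,*

$$\max_k\|\theta_k(R)-\theta_k^\circ\|_2\le q^R\max_k\|\theta_k(0)-\theta_k^\circ\|_2+(1-q^R)\,\frac{\mu+2\lambda}{\mu}\,\delta.$$

*If $A$ is not symmetric, there are quadratic risks for which $\Theta^\circ\ne\Theta^*$.*

### 4.3 Discussion

Written out from the definitions, the forward proof has four preparatory parts, which are Lemmas A.1–A.2 and Propositions A.3–A.4 of [12]:

1. convexity of the graph penalty;
2. a Lipschitz estimate for a general proximal map;
3. its application to each client, followed by aggregation;
4. its application to the server.

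The reversed proof absorbs the server into a matrix that is visibly $I$ plus a positive semidefinite matrix. It then uses strong convexity at a single step, for all clients together. The inequality at that step also underlies the proximal estimate, and we derive it in place. The saving is thus in the surrounding argument, and it is modest for a reader who takes proximal theory as given.

## 5 GENERALIZATION

### 5.1 Setup

Client $k$ holds $n_k$ samples from $\mathbb P_k$. All samples are independent, and $n=\sum_kn_k$. Let $\hat{\mathcal J}$ be (1) with each $F_k$ replaced by the empirical risk $\hat F_k$, and let $(\tilde\Theta,\tilde U)$ minimize $\hat{\mathcal J}$. Let $\bar\theta_k$ minimize $F_k$, and put $\mathcal E_k=F_k(\tilde\theta_k)-F_k(\bar\theta_k)$.

Suppose that $0\le L\le M$ and each $\nabla F_k$ is $\nu$-Lipschitz. Theorem 4.4 of [12] asserts that, for each $k$, with probability at least $1-\delta'$,

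$$\mathcal E_k\le\Omega_k+\frac12\sum_ja_{kj}\Big(\nu\|\bar\theta_k-\bar\theta_j\|_2^2+3d_{\mathcal Y}(\mathbb P_k,\mathbb P_j)\Big). \tag{4}$$

Here $d_{\mathcal Y}(\mathbb P_k,\mathbb P_j)=\sup_\theta|F_k(\theta)-F_j(\theta)|$ and

$$\Omega_k=2\sqrt{\sum_j\frac{a_{kj}^2}{n_j}\Big(2d\log 2(n+1)+\log\frac4{\delta'}\Big)}+\frac52M\sqrt{\frac{\log(4/\delta')}{2n_k}}.$$

The printed statement divides by $D_{kk'}$ where its proof divides by $D_{kk}$, and we follow the proof. It also leaves $n$ and $d$ undefined. Following [4], we read them as the total sample size and a VC-type dimension. Specifically, $d$ is the pseudo-dimension of the loss class, that is, the VC dimension of the sets $\{(x,y,t):L(x,y;\theta)>t\}$.

### 5.2 Counterexamples

The first obstacle is that bias travels beyond a client's neighbors.

**Proposition 5.1.** *For all $\alpha,\lambda_1,\lambda_2,\lambda_3>0$ and $\delta'\in(0,1)$, there is a three-client instance in which (4) fails for client 1 with probability one. This holds for any value of $d$ that does not depend on the sample sizes.*

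The second obstacle is that closeness to other clients' parameters does not prevent overfitting.

**Proposition 5.2.** *For all $\alpha,\lambda,\nu>0$ and $\delta'\in(0,1)$, there is an instance with identical client distributions and $\lambda_k=\lambda$ in which (4) fails for every client with probability one.*

The argument in [12, Appendix A.4] uses the inequality $\hat F_k(\tilde\theta_k)+\nu\|\tilde\theta_k-\bar\theta_k\|_2^2\le\hat F_k(\bar\theta_k)$. This would hold if the client were penalized, with weight $\nu$, for leaving $\bar\theta_k$. The actual penalty is centered at $\tilde u_k$, and the inequality fails in Proposition 5.1.

### 5.3 A Corrected Bound

**Theorem 5.3.** *Suppose $0\le L\le M$ and $\delta'\in(0,1)$. Put $\pi_k=\lambda_k^{-1}/\sum_j\lambda_j^{-1}$ and $\ell=\log(2K/\delta')$. Consider either of the following choices.*

*(a) $\sigma_k^2=1/n_k$ and $\tau_k=0$, with no further assumption.*

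*(b) $\sigma_k^2=\sum_ja_{kj}^2/n_j$ and $\tau_k=(1+2/\alpha)\rho^2/\lambda_k$, provided that $L$ is $\rho$-Lipschitz in $\theta$, $W$ is fixed before sampling, and $\pi^\top A=\pi^\top$.*

*Then, with probability at least $1-\delta'$,*

$$\sum_k\pi_k\mathcal E_k\le\sum_k\pi_k\Big(\Omega_k'+\tau_k+\frac{\alpha\lambda_k}2\sum_ja_{kj}\|\bar\theta_k-\bar\theta_j\|_2^2\Big),$$

*where $\Omega_k'=M\sigma_k\big(\sqrt{2d\log(n+1)}+\sqrt{\ell/2}\big)+M\sqrt{\ell/(2n_k)}$.*

The condition $\pi^\top A=\pi^\top$ holds when $W$ is symmetric and $\lambda_k\propto1/D_{kk}$. Case (b) then recovers a pooled complexity term of the form in (4), at the cost of $\tau_k$. In case (a), the example of Proposition 5.1 shows that the average cannot be removed. The example of Proposition 5.2 shows that the pooled $\sigma_k$ cannot be substituted there.

## 6 CONCLUSION

Read backwards, a FEDORA round is an explicit expanding map. This proves the convergence theorem in sharp form and extends to the closed-form server update. The client-wise generalization theorem is false, but an averaged bound holds.

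## A APPENDIX

### A.1 Proof of Theorem 4.1

*Proof.* With $e_1,\dots,e_K$ the standard basis of $\mathbb R^K$, put

$$\Phi(\Theta)=\frac12\|\Theta\|_F^2+\sum_k\frac{F_k(\theta_k)}{2\lambda_k},\qquad B=I+\frac\alpha2\sum_{k,j}a_{kj}(e_k-e_j)(e_k-e_j)^\top.$$

Then $\frac12\mathcal J=\Phi(\Theta)-\langle\Theta,\hat\Theta\rangle+\frac12\langle\hat\Theta,B\hat\Theta\rangle$. So minimizing in $\Theta$ gives $\hat\Theta=\nabla\Phi(\Theta)$, and minimizing in $\hat\Theta$ gives $\Theta=B\hat\Theta$. Apply this to round $r$ and to the joint minimizer, and subtract:

$$\Theta(r-1)-\Theta^*=B\big[\nabla\Phi(X(r))-\nabla\Phi(\Theta^*)\big]. \tag{5}$$

Writing $\varepsilon_r=\|\Theta(r)-\Theta^*\|_F$, we get

$$\varepsilon_{r-1}\ \ge\ \|\nabla\Phi(X(r))-\nabla\Phi(\Theta^*)\|_F\ \ge\ \frac{\|X(r)-\Theta^*\|_F}{q}\ \ge\ \frac{\varepsilon_r-\sqrt K\delta}{q}. \tag{6}$$

The first step holds because $B$ is symmetric and $B\succeq I$. For the second, $\Phi$ is strongly convex with modulus $1+\mu/(2\lambda)=1/q$. Adding its defining inequality at $(X,Y)$ and at $(Y,X)$ gives $\langle\nabla\Phi(X)-\nabla\Phi(Y),X-Y\rangle\ge\|X-Y\|_F^2/q$, and Cauchy–Schwarz applies. The third step is Assumption 2 and the triangle inequality.

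Thus $\varepsilon_r\le q\varepsilon_{r-1}+\sqrt K\delta$, and so $\varepsilon_R\le q^R\varepsilon_0+\frac{1-q^R}{1-q}\sqrt K\delta$. Since $\frac1{1-q}=\frac{\mu+2\lambda}\mu$, this is the claim. □

### A.2 Proof of Theorem 4.2

*Proof.* Put $C=(1+\alpha)I-\alpha A$. Update (2) says $\Theta(r-1)=C\hat\Theta(r)$. Since $W$ is symmetric, differentiating (3) gives $\hat\Theta^\circ=\nabla\Phi(\Theta^\circ)$ and $\Theta^\circ=C\hat\Theta^\circ$. Hence (5) holds with $C,\Theta^\circ$ in place of $B,\Theta^*$.

Let $|U|=\max_k\|u_k\|_2$. The rows of $AU$ are averages of the rows of $U$, so

$$|CU|\ge(1+\alpha)|U|-\alpha|AU|\ge|U|.$$

The second step of (6) holds row by row, because $\Phi$ is a sum of $1/q$-strongly convex functions of single rows. So (6) holds in the norm $|\cdot|$, with $\delta$ in place of $\sqrt K\delta$, and the bound follows as before.

If $A$ is not symmetric, then $C\ne B$. Choose $u\in\mathbb R^K$ with $Cu\ne Bu$, and set $c=2Bu-u$ and $F_k(\theta)=\lambda_k(\theta-c_k)^2$. Then $\nabla\Phi(Bu)=2Bu-c=u$, so $\Theta^*=Bu$. But $C\nabla\Phi(\Theta^*)=Cu\ne\Theta^*$, whereas $C\nabla\Phi(\Theta^\circ)=\Theta^\circ$. □

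### A.3 Proof of Proposition 5.1

*Proof.* Use the constant predictor $\theta\in\mathbb R$ and the loss $\psi(\theta-y)$, where $\psi(t)=t^2/(1+t^2)$. The assumptions hold with $M=1$ and $\nu=2$. Let the three distributions be point masses at

$$(x_1,x_2,y)=(1,0,0),\quad(1,1,0),\quad(0,1,1).$$

Let $w_{kj}$ be the cosine between these vectors, which is the similarity rule of [12] with one singular vector. Thus $w_{13}=0$ and $w_{12},w_{23}>0$.

We have $F_1=F_2=\psi$ and $a_{13}=0$, so the right side of (4) for client 1 is $\Omega_1$. It tends to zero as $n_1=n_2=n_3\to\infty$. Meanwhile $\hat{\mathcal J}=\mathcal J$ does not depend on the sample sizes.

Clipping all six variables to $[0,1]$ increases neither $\mathcal J$ nor $\mathcal E_1=\psi(\theta_1)$. The global minimizers in $[0,1]^6$ therefore form a nonempty compact set. It suffices to show that $\theta_1\ne0$ at each of them, since $\mathcal E_1$ then has a positive lower bound independent of the sample sizes.

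A minimizer $(\Theta,U)$ satisfies

$$u_k=\theta_k+\frac{F_k'(\theta_k)}{2\lambda_k},\qquad\Theta=BU,$$

where $B_{13}=0$ and $B_{12},B_{23}<0$. Since $\psi'(t)$ has the sign of $t$, for $k=1,2$ we have $\theta_k=0$ exactly when $u_k=0$.

Suppose $\theta_1=0$. Then $u_1=0$, and the first row of $\Theta=BU$ gives $u_2=0$. Hence $\theta_2=0$, and the second row gives $u_3=0$. So $U=\Theta=0$, which forces $F_3'(0)=0$. But $F_3'(0)=\psi'(-1)=-1/2$. □

### A.4 Proof of Proposition 5.2

*Proof.* We adapt the standard example of a predictor that memorizes its sample (see [9]). Take $K=m$ clients with $m$ samples each and $w_{kj}=1$. For every client, $x$ is uniform on $\{1,\dots,4m\}$ and $y=0$.

Let $\phi(\theta)=\sin^2\big(\frac\pi2\min\{|\theta|/b,1\}\big)$, with $b$ large enough that $\phi'/4$ is $\nu$-Lipschitz. Choose $\eta>0$ with $\lambda K\eta^2=1/4$.

The set $V$ of vectors in $[0,1]^{4m}$ with mean $3/4$ is convex. For each $m$-element set $S$, it contains the vector that is $0$ on $S$ and $1$ elsewhere. Choose a continuous path $h:\mathbb R\to V$ that visits all these vectors during $[b,b+\eta]$ and is constant on each side of this interval. Define

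$$L(x,0;\theta)=\tfrac12(1-\phi(\theta))+\phi(\theta)h_x(\theta)\in[0,1].$$

This is the absolute loss of the predictor given by the same formula. Every risk equals $\frac12+\frac14\phi$, which is $\nu$-smooth and has the unique minimizer $0$. Clipping to $[-b,b+\eta]$ shows that $\hat{\mathcal J}$ attains its minimum.

Whatever the samples, each client has a parameter in $[b,b+\eta]$ with zero empirical risk. Using these parameters, with every auxiliary parameter equal to $b$, gives $\min\hat{\mathcal J}\le K\eta^2$. All terms of $\hat{\mathcal J}$ are nonnegative, so

$$\tfrac12\big(1-\phi(\tilde\theta_k)\big)\le\hat F_k(\tilde\theta_k)\le\lambda K\eta^2=\tfrac14.$$

Hence $\mathcal E_k=\phi(\tilde\theta_k)/4\ge1/8$ for every $k$.

The sum in (4) vanishes. The sample space has $4m$ points, so $d\le4m$. Also $n=m^2$ and $\sum_ja_{kj}^2/n_j=m^{-2}$. Thus $\Omega_k=O(\sqrt{\log m/m})$, which is below $1/8$ for large $m$. □

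### A.5 Proof of Theorem 5.3

We assume the usual measurability of suprema and use three standard results [9]. Below, the $\xi_i$ are independent uniform signs.

- *Sauer's lemma.* A class of VC dimension at most $d$ has at most $(n+1)^d$ traces on $n$ points.
- *Massart's lemma.* For $N$ vectors $v$ of Euclidean norm at most $s$, $\mathbb E\max_v\sum_i\xi_iv_i\le s\sqrt{2\log N}$.
- *McDiarmid's inequality.* Suppose that changing the $i$th of its independent inputs changes $Z$ by at most $b_i$. Then $Z\le\mathbb EZ+\sqrt{\ell\sum_ib_i^2/2}$ with probability at least $1-e^{-\ell}$.

*Proof.* Put $g_k=F_k-\hat F_k$, $s_k=\|\tilde\theta_k-\tilde u_k\|_2$, $t_{kj}=\|\tilde u_k-\tilde u_j\|_2$, and

$$P_k=\lambda_ks_k^2+\frac{\alpha\lambda_k}2\sum_ja_{kj}t_{kj}^2,\qquad H_k=\frac{\alpha\lambda_k}2\sum_ja_{kj}\|\bar\theta_k-\bar\theta_j\|_2^2.$$

The comparison $\hat{\mathcal J}(\tilde\Theta,\tilde U)\le\hat{\mathcal J}(\bar\Theta,\bar\Theta)$ rearranges to

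$$\sum_k\pi_k\mathcal E_k\le\sum_k\pi_k\big[g_k(\tilde\theta_k)-P_k\big]+\sum_k\pi_k\big[H_k-g_k(\bar\theta_k)\big]. \tag{7}$$

Let $Z_k=\sup_\theta\sum_jc_{kj}g_j(\theta)$, where $(c_{kj})$ is $I$ in case (a) and $A$ in case (b). We claim that the first sum on the right of (7) is at most $\sum_k\pi_k(Z_k+\tau_k)$.

In case (a) this follows from $P_k\ge0$. In case (b) each $g_j$ is $2\rho$-Lipschitz, and $\pi^\top A=\pi^\top$ gives

$$\sum_k\pi_kg_k(\tilde\theta_k)\le\sum_k\pi_k\Big(2\rho s_k+\sum_ja_{kj}g_j(\tilde u_j)\Big)\le\sum_k\pi_k\Big(2\rho s_k+2\rho\sum_ja_{kj}t_{kj}+Z_k\Big).$$

The claim follows from $2\rho s-\lambda_ks^2\le\rho^2/\lambda_k$ and $2\rho t-\frac{\alpha\lambda_k}2t^2\le2\rho^2/(\alpha\lambda_k)$.

To bound $Z_k$, list all samples as $z_1,\dots,z_n$. Give $z_i$ the weight $\beta_i=c_{kj}/n_j$ if it belongs to client $j$, so that $\sum_i\beta_i^2=\sigma_k^2$. Symmetrize by exchanging each sample with an independent copy, and use $L-\frac M2=\int_0^M(\mathbf 1[L>t]-\frac12)\,dt$. This gives

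$$\mathbb EZ_k\le2\int_0^M\mathbb E\sup_\theta\sum_i\xi_i\beta_i\Big(\mathbf 1[L(z_i;\theta)>t]-\tfrac12\Big)dt\le M\sigma_k\sqrt{2d\log(n+1)}.$$

The last step uses Sauer's and Massart's lemmas: for fixed $t$ and fixed samples, the supremum ranges over at most $(n+1)^d$ vectors of norm $\sigma_k/2$.

By McDiarmid's inequality, each of the $2K$ bounds

$$Z_k\le\mathbb EZ_k+M\sigma_k\sqrt{\ell/2},\qquad -g_k(\bar\theta_k)\le M\sqrt{\ell/(2n_k)}$$

fails with probability at most $e^{-\ell}=\delta'/(2K)$. When all of them hold, substitution into (7) proves the theorem. □
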